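\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{fullpage}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\allowdisplaybreaks

\title{Private disclosure of tie-breaking rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A designer settles ties in a contest between two unequal players by tossing a coin, and may tell each player anything about the toss. In ratio-form contests with concave payoffs, log-concave noise, and a tie probability that falls as efforts move apart, we show that it is never optimal to give both players the same information about a fair coin. Under a condition on the stronger player's best response, the policy that maximizes effort among all information structures shows the coin to the stronger player and tells the weaker player nothing. In Jia's contest with exponent at most one, the condition holds whenever the ratio of values is at most three. The gain over public rules can approach, but never reach, a factor of two. The same policy is optimal in smooth difference-form contests with concave payoffs, a strictly peaked tie probability, and close values. In Blavatskyy's lottery contest with rare ties, a slightly biased coin shown only to the stronger player is optimal even without a fairness constraint.
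\end{abstract}

\section{Introduction}

Elections, promotions and knockout matches must produce a winner even when the contestants cannot be separated. Goel and Goyal \cite{GG} ask how a designer who values effort should resolve such ties. In ratio-form and difference-form contests, they find that she should award every tie to the weaker player. Since open favoritism may be unacceptable, they also study rules that give each player the tie-break with probability one half, and ask whether the coin should be tossed before or after the contest. In ratio-form contests the timing turns out to be irrelevant: all of their fair rules induce the same expected effort.

The timing of a toss matters only through what the players know when they choose effort. An early toss informs both players and a late toss informs neither. But the designer can also toss the coin early, seal the result, and speak to each player separately. A committee chair, for instance, may let one candidate know how her casting vote would go. In this paper we let the designer send arbitrary private messages, which may be noisy and correlated, and look for the best policy among all of them.

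We have two main results, both for ratio-form contests with unequal players. They use the assumptions of \cite{GG}, with a strictly falling tie probability, together with log-concavity of the noise. First, a public fair rule is never optimal, whatever the ratio of values (Theorem \ref{thm:public}). Second, we solve the designer's problem under one condition on the slope of the stronger player's best response (Theorem \ref{thm:main}). She should show the coin to the stronger player and tell the weaker player nothing. This maximizes the expected effort of each player, and every optimal policy induces the same efforts. In the contest of Jia \cite{Jia} with exponent $r\le1$, the condition holds at every frequency of ties if the ratio of values is at most $3^{1/r}$. So although the tie-break itself is best given to the weaker player, information about it is then best given to the stronger one.

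The gain can be substantial. It is always less than a factor of two, and no smaller bound holds (Theorem \ref{thm:two}). We also show that informing only the stronger player is optimal in smooth difference-form contests when the values are close (Theorem \ref{thm:diff}), and in the lottery contest of Blavatskyy \cite{Bla} when ties are rare (Theorem \ref{thm:concave}). In the latter case it strictly beats even openly biased rules. Some restriction in Theorem \ref{thm:main} is needed: in Jia's contest with $r=1$ and very unequal players, it is optimal to inform only the weaker player (Theorem \ref{thm:weak}).

The paper belongs to the literature on ties and favoritism in contests. Success functions with ties are developed in \cite{Bla,Jia,VY}, asymmetric tie-breaking in all-pay auctions is studied by Szech \cite{Szech}, and optimal biases by Fu and Wu \cite{FW}. In these papers, as in \cite{GG}, the players have the same information about who is favored.

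It also adds to work on information in contests. Zhang and Zhou \cite{ZZ} study public persuasion about a private value, and Aoyagi \cite{Aoyagi} studies public feedback about a lead. W\"arneryd \cite{War} analyzes contests in which one player knows the value of the prize. Closest to us are Melo Ponce \cite{Melo}, who optimizes over private messages about abilities when effort is binary, and Deng, Fang, Fu and Wu \cite{DFFW}, whose designer can bias an all-pay auction and disclose a signal of the common value to one player. In their model, one-sided disclosure can raise the winner's effort, but total effort is maximized with symmetric information. We are not aware of an earlier solution over all information structures for an uncertain bias in a ratio-form or difference-form contest.

Our formulation is that of Bergemann and Morris \cite{BM}. Certifying a policy by placing multipliers on the players' first-order conditions is the approach of Smolin and Yamashita \cite{SY}, and the orthogonality argument in Section \ref{sec:diff} resembles the one that Arieli, Babichenko, Sandomirskiy and Tamuz \cite{ABST} use to bound disagreement between posteriors. Our main step is an inequality (Lemma \ref{lem:key}) that reduces the search over information structures to one maximization in one variable for each side of the coin.

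Section \ref{sec:model} sets up the model. Sections \ref{sec:ratio} and \ref{sec:diff} treat ratio-form and difference-form contests. Section \ref{sec:disc} turns to concave contests and very unequal players, and Section \ref{sec:concl} concludes. All proofs are in the appendix.

\section{Model}\label{sec:model}

Two risk-neutral players value a prize at $V_1>V_2>0$. We write $\beta=V_1/V_2$ and call player 1 the stronger player. Player $i$ chooses effort $x_i\ge0$ at cost $c(x_i)$. He wins outright with probability $p_i(x_1,x_2)$, and there is a tie with probability $p_0=1-p_1-p_2$. A tie goes to player 1 if $q=1$ and to player 2 if $q=0$. The payoffs are
$$\Pi_1=V_1(p_1+qp_0)-c(x_1),\qquad \Pi_2=V_2(p_2+(1-q)p_0)-c(x_2).$$

A \emph{policy} is a joint distribution of $(q,s_1,s_2)$, where $q\in\{0,1\}$ and the message $s_i$ lies in any standard Borel space. The timing is as follows.
\begin{enumerate}
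\item The designer publicly commits to a policy.
\item The triple $(q,s_1,s_2)$ is drawn, and player $i$ observes only $s_i$.
\item The players simultaneously choose efforts $x_i(s_i)$.
\item The outcome is realized, and a tie is settled according to $q$.
\end{enumerate}
We use Bayesian Nash equilibrium and identify strategies that agree almost surely. Mixed strategies are covered by adding independent noise to the messages. The designer chooses a policy and an equilibrium to maximize $\E[x_1+x_2]$. Each optimal policy that we exhibit has a unique equilibrium.

A policy is \emph{fair} if $\Pr(q=1)=\frac12$, and \emph{public} if $s_1=s_2$. After a public message, the players face the tie-breaking probability $\Pr(q=1\mid s_1)\in[0,1]$. Hence the public policies are the random tie-breaking rules of \cite{GG}, and the public fair policies are their unbiased rules. A policy \emph{informs only player $i$} if $s_i=q$ and the other message is constant.

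\section{Ratio-form contest success functions}\label{sec:ratio}

Let $c(x)=x$ and $\theta=x_1/x_2$, and suppose that $p_1=p(\theta)$ and $p_2=p(1/\theta)$. The outcome probabilities at $x_1=x_2=0$ are arbitrary. For $q\in[0,1]$, define
$$z_q(\theta)=p(\theta)+qp_0(\theta),\qquad m_q(\theta)=\theta z_q'(\theta),\qquad d_q(\theta)=\frac{\theta m_q'(\theta)}{m_q(\theta)}.$$
Here $z_q$ is the probability that player 1 receives the prize, $m_q$ is either player's marginal gain in that probability from a proportional increase in his effort, and $d_q$ is the elasticity of $m_q$.

\begin{assumption}\label{a1}
For $q\in\{0,1\}$, $z_q$ is continuous on $[0,\infty]$ with $z_q(0)=0$ and $z_q(\infty)=1$. On $(0,\infty)$ it is twice continuously differentiable, with $z_q'>0$, $z_q''<0$ and $2z_q'+\theta z_q''>0$.
\end{assumption}

\begin{assumption}\label{a2}
$p_0'(\theta)<0$ for all $\theta>1$.
\end{assumption}

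\begin{assumption}\label{a3}
For $q\in\{0,1\}$, $d_q$ is nonincreasing.
\end{assumption}

Assumption \ref{a1} is the concavity assumption of \cite{Baik,GG}, and it gives $-1<d_q<1$. Assumption \ref{a2} is the strict form of the assumption in \cite{GG} that closer contests are more often tied. Assumption \ref{a3} is our addition. If we read $z_q(e^t)$ as the distribution function of the noise that player 1's lead in log effort must overcome, it says that this noise has a log-concave density.

When the tie-breaking probability $q\in[0,1]$ is commonly known, the unique equilibrium is $x_i=V_im_q(\beta)$ \cite[Theorem 1]{GG}. This is linear in $q$, so every public fair policy gives
$$\E[x_i]=V_i\,m_{1/2}(\beta).$$
Our first result says that the designer can always do better.

\begin{theorem}\label{thm:public}
Under Assumptions \ref{a1}--\ref{a3}, for every $\beta>1$ there is a fair policy with finitely many messages whose unique equilibrium has $\E[x_i]>V_i\,m_{1/2}(\beta)$ for both players.
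\end{theorem}

The proof starts from two public messages with nearby posteriors and, with small probability, sends a different one to each player. This gives an improvement but not the optimum. We next describe our candidate for the optimum.

\begin{lemma}\label{lem:eq}
Under Assumptions \ref{a1} and \ref{a2}, the equations
\begin{equation}\label{eq:theta}
z_0'(\theta_0)=z_1'(\theta_1),\qquad \theta_0+\theta_1=2\beta
\end{equation}
have a unique solution, and $1<\theta_1<\beta<\theta_0$. The fair policy that informs only player 1 has the unique equilibrium
$$x_2=V_2\mu^*,\qquad x_1=\theta_qx_2,\qquad\text{where }\mu^*=\beta z_0'(\theta_0).$$
\end{lemma}

A player 1 who knows $q$ chooses $x_1$ so that $V_1z_q'(x_1/x_2)=x_2$. The slope $dx_1/dx_2$ of this best response is
$$J_q(\theta)=\theta+\frac{z_q'(\theta)}{z_q''(\theta)}=-\frac{\theta\,d_q(\theta)}{1-d_q(\theta)}.$$
Our main result requires this slope to be at least as large when he holds the tie-break as when he does not.

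\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a1}--\ref{a3} hold and that the solution of \eqref{eq:theta} satisfies
\begin{equation}\label{eq:C}
J_0(\theta_0)\le J_1(\theta_1).
\end{equation}
Then every equilibrium of every fair policy has $\E[x_i]\le V_i\mu^*$ for both players, with equality only if efforts are almost surely those of Lemma \ref{lem:eq}. In particular, informing only the stronger player is an optimal fair policy.
\end{theorem}

To see why the policy helps, recall that under public rules the effort ratio is $\beta$ whichever way the coin falls. When ties go to player 1, the contest is then lopsided and incentives are weak. If only he sees the coin, he eases off in that event, which makes the contest closer. He works harder when ties go against him, but there the tie-break absorbs part of his lead. Player 2 cannot adapt to the coin and responds to the stronger average incentive.

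The harder task is to rule out every other policy, including those that create uncertainty about the opponent's beliefs. Define
$$u_q(\theta)=\sqrt{\theta^2z_q'(\theta)/\beta},\qquad v_q(\theta)=\sqrt{\beta z_q'(\theta)}.$$
By Assumption \ref{a1}, $u_q$ is strictly increasing and $v_q$ is strictly decreasing. Their product is $m_q$. We extend $u_q$ and $v_q$ to $[0,\infty]$ by their limits and set $m_q(0)=m_q(\infty)=0$.

\begin{lemma}\label{lem:key}
Under Assumption \ref{a1}, consider any equilibrium of any policy. Then $\theta$ is almost surely well defined, and with $\mu=\E[m_q(\theta)]$,
$$\E[x_i]=V_i\mu,\qquad \E[u_q(\theta)]\le\sqrt\mu,\qquad \E[v_q(\theta)]\le\sqrt\mu.$$
Consequently, for all $a,b\ge0$,
\begin{equation}\label{eq:key}
(\sqrt\mu-a)(\sqrt\mu-b)\le\E\big[(u_q(\theta)-a)(v_q(\theta)-b)\big].
\end{equation}
\end{lemma}

The messages do not appear in \eqref{eq:key}. We prove Theorem \ref{thm:main} by choosing $a$ and $b$ so that the integrand is stationary at $\theta_q$ for both values of $q$. Condition \eqref{eq:C} makes these constants nonnegative, and log-concavity makes the stationary points global maxima. The same proof applies when $\Pr(q=1)$ is fixed at any $\pi\in(0,1)$, with $(1-\pi)\theta_0+\pi\theta_1=\beta$ as the second equation in \eqref{eq:theta}.

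We now apply the theorem to the two families considered in \cite{GG}. Jia's contest \cite{Jia} has $p(\theta)=\theta^r/(\theta^r+k)$, where we take $k>1$ and $0<r\le1$. The contest of Vesperoni and Yildizparlak \cite{VY} has $p(\theta)=\theta^{rk}/(1+\theta^r)^k$, where we take $k>1$ and $0<rk\le1$.

\begin{corollary}\label{cor}
Both families satisfy Assumptions \ref{a1}--\ref{a3}. Informing only the stronger player is an optimal fair policy in each of the following cases.
\begin{enumerate}
\item[(i)] Any contest satisfying Assumptions \ref{a1}--\ref{a3}, if $\beta\le(1+\theta^*)/2$, where $\theta^*$ is the largest maximizer of $m_0$. We have $\theta^*>1$ whenever $p_0''(1)<0$, and $\theta^*=k^{1/r}$ in both families.
\item[(ii)] Jia's contest, if $\beta^r\le3$.
\item[(iii)] Jia's contest with $r=1$, if $\beta\le2+\frac12(k+\frac1k)$. In this case
$$\mu^*=\frac{\beta k(k+1)^2}{(k^2+2\beta k+1)^2}.$$
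\end{enumerate}
\end{corollary}

For example, take Jia's contest with $r=1$. If $k=3$, equal efforts produce a tie half of the time, and at $\beta=2$ the optimal policy raises effort by about $9\%$ over every public fair rule. If $k=9$ and $\beta=3$, the increase exceeds $31\%$. The next result shows how large the gain can be.

\begin{theorem}\label{thm:two}
Under Assumptions \ref{a1}--\ref{a3}, every equilibrium of every policy, fair or not, has
$$\E[x_i]\le V_i\,m_0(\beta)<2V_i\,m_{1/2}(\beta).$$
In Jia's contest with $r=1$ and fixed $\beta$, as $k\to\infty$,
$$\frac{\mu^*}{m_0(\beta)}\to1\qquad\text{and}\qquad\frac{\mu^*}{m_{1/2}(\beta)}\to\frac{2\beta^2}{\beta^2+1}.$$
\end{theorem}

Thus, without a fairness constraint, the rule of \cite{GG} that gives all ties to the weaker player remains optimal when private messages are allowed. With the constraint, a designer confined to public rules can lose almost half of that effort. In Jia's contest with $r=1$ and frequent ties, private disclosure recovers almost all of the loss.

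\section{Difference-form contest success functions}\label{sec:diff}

Now let $c(x)=x^2/2$ and $\theta=x_1-x_2$, and suppose that $p_1=p(\theta)$ and $p_2=p(-\theta)$. We again write $z_q=p+qp_0$.

\begin{assumption}\label{a4}
The function $p$ is three times continuously differentiable and $p_0''(0)<0$. There is $\bar V>0$ such that $z_q'>0$ and $\sup_\theta|z_q''(\theta)|<1/\bar V$ for $q\in\{0,1\}$.
\end{assumption}

The bound on $z_q''$ makes payoffs strictly concave for values up to $\bar V$. The two logit families in \cite{GG}, $p(\theta)=e^{k\theta}/(1+e^\theta)^k$ and $p(\theta)=e^\theta/(e^\theta+k)$, satisfy the assumption when $k>1$ and $\bar V$ is small enough.

\begin{theorem}\label{thm:diff}
Under Assumption \ref{a4}, there is $\bar\delta>0$ such that the following holds whenever $V_1\le\bar V$ and $0<V_1-V_2<\bar\delta$. The fair policy that informs only player 1 has a unique equilibrium, and it maximizes each player's expected effort among all fair policies. Every optimal fair policy induces the same efforts, and no public fair policy is optimal.
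\end{theorem}

The proof follows the same plan as before. In place of Lemma \ref{lem:key}, we show that $V_2z_q'(\theta)+\theta$ and $V_1z_q'(\theta)-\theta$ have nonnegative covariance in every equilibrium of every policy.

\section{Discussion}\label{sec:disc}

We close with a contest in which private disclosure is valuable even without a fairness constraint, and with a case in which the weaker player should be the informed one.

\subsection{Concave contests}

Consider the lottery contest of Blavatskyy \cite{Bla}, in which $p_i=x_i/(x_1+x_2+1)$ and $c(x)=x$. Let $H=V_1V_2/(V_1+V_2)$. For fixed $\beta$ and large values, ties are rare, both players are active, and total effort is $H-1$ for every commonly known tie-breaking probability \cite[Section 5.1]{GG}. All public policies, biased or not, are then equivalent.

\begin{theorem}\label{thm:concave}
In this contest, fix $\beta>1$ and let $V_1$ be sufficiently large. Let $t_0>t_1>0$ be the unique solution of
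$$t_0^2-t_1^2=V_1,\qquad t_0^2+t_1^2=H(t_0+t_1).$$
Among all policies, fair or not, it is optimal to set $\Pr(q=1)=t_1^2/(t_0^2+t_1^2)$ and inform only player 1. The equilibrium is unique, and expected total effort is
$$\frac{t_0^3+t_1^3}{t_0^2+t_1^2}-1>H-1.$$
\end{theorem}

Whenever both players are always active, their first-order conditions fix the harmonic mean of $x_1+x_2+1$ at $H$. The designer therefore gains by making total effort variable, which public messages cannot do. The optimal coin leans toward the weaker player and becomes fair as the values grow.

\subsection{Very unequal players}

\begin{theorem}\label{thm:weak}
In Jia's contest with $r=1$, suppose that $\beta\ge2k(k+1)/(k-1)$. Then informing only player 2 is an optimal fair policy. In its unique equilibrium, player 2 exerts no effort when $q=1$, and $\E[x_i]=V_i\,k\beta/(\beta+2k)^2$. Informing only player 1 is strictly worse.
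\end{theorem}

Here the designer gives up on the event in which the stronger player also holds the tie-break. Since he may be facing no opposition, he holds back, and the contest is closer in the other event.

\section{Conclusion}\label{sec:concl}

Tossing a coin before the contest and tossing it afterwards are two of many ways to disclose a tie-breaking rule. In the ratio-form contests that we study, neither is optimal when the players are unequal. Under condition \eqref{eq:C}, the best fair policy needs no noise or correlation in the messages: the stronger player sees the coin and the weaker player does not.

Fairness here concerns only the odds of the coin, and the designer must know who is stronger. We have also not found the optimum for every ratio of values. In Jia's contest with $r=1$, it remains open between the ranges of Corollary \ref{cor}(iii) and Theorem \ref{thm:weak}, although Theorem \ref{thm:public} rules out public policies there too.

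\appendix

\section{Preliminaries}\label{app:pre}

\paragraph{Verifying equilibria.} In all our contests, payoffs are concave in own effort, so first-order conditions after each message are sufficient for equilibrium. Uniqueness follows from a standard argument (see \cite{MV}). Equilibrium strategies have finite expected cost, and on such strategies the game has the same best responses as the zero-sum game with payoff
$$\E[p_1+qp_0]-\E[c(x_1)]/V_1+\E[c(x_2)]/V_2.$$
Equilibria are therefore interchangeable. Hence an equilibrium in which each player has a unique best response is the only equilibrium. This applies to every equilibrium constructed below, because each player's payoff after each message is strictly concave in his own effort.

\paragraph{Symmetry in ratio-form contests.} Since $z_1(\theta)=1-z_0(1/\theta)$, we have $m_1(\theta)=m_0(1/\theta)$ and $d_1(\theta)=-d_0(1/\theta)$. In particular, $z_0'(1)=z_1'(1)$. For $\theta>1$, Assumption \ref{a2} gives $m_1(\theta)<m_0(\theta)=m_1(1/\theta)$, so $d_1$ is negative somewhere in $(1/\theta,\theta)$. Assumption \ref{a3} then gives
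\begin{equation}\label{eq:d1}
d_1(\theta)<0\quad\text{and}\quad J_1(\theta)>0\qquad\text{for all }\theta>1.
\end{equation}

\section{Proofs for Section \ref{sec:ratio}}

\begin{proof}[Proof of Theorem \ref{thm:public}]
Both $m_\pi(\beta)$ and $\beta m_\pi'(\beta)$ are affine in $\pi\in[0,1]$, and the first is strictly decreasing. So there are constants $c_0,c_1$ with
$$\beta m_\pi'(\beta)=c_0+c_1m_\pi(\beta)\quad\text{for all }\pi\in[0,1].$$
By \eqref{eq:d1}, they are not both zero. If $M=m_\pi(\beta)$, then $d_\pi(\beta)$ equals $e(M)=c_1+c_0/M$.

Take $\pi_1,\pi_2\in(0,1)$ and put $M_j=m_{\pi_j}(\beta)$. Consider three events with probabilities proportional to $1$, $1$ and $\varepsilon$. In event $j\in\{1,2\}$, both players receive message $j$, and $q=1$ with probability $\pi_j$. In the third event, player 1 receives message 1, player 2 receives message 2, and $q=0$.

Write the efforts after message $j$ as $V_1A_j$ and $V_2B_j$. Let $N_j=m_{\pi_j}(\beta A_j/B_j)$ and $N=m_0(\beta A_1/B_2)$. For positive efforts, the first-order conditions $x_i=V_i\E[m_q(\theta)\mid s_i]$ read
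$$(1+\varepsilon)A_1=N_1+\varepsilon N,\qquad B_1=N_1,\qquad A_2=N_2,\qquad(1+\varepsilon)B_2=N_2+\varepsilon N.$$
At $\varepsilon=0$ they are solved by $A_j=B_j=M_j$. The Jacobian there is block diagonal, with blocks
$$\begin{pmatrix}1-e(M_j)&e(M_j)\\-e(M_j)&1+e(M_j)\end{pmatrix}$$
of determinant one. By the implicit function theorem, there is a positive solution for small $\varepsilon$, differentiable in $\varepsilon$. In this equilibrium,
$$\Gamma(\varepsilon):=(2+\varepsilon)\,\E[m_q(\theta)-m_q(\beta)]=(N_1-M_1)+(N_2-M_2)+\varepsilon(N-m_0(\beta)).$$
We have $\Gamma(0)=0$. Since $A_1-B_1=\varepsilon(N-A_1)$ and $A_2-B_2=-\varepsilon(N-B_2)$,
$$\Gamma'(0)=e(M_1)(n-M_1)-e(M_2)(n-M_2)+n-m_0(\beta),\qquad n=m_0(\beta M_1/M_2).$$
This expression vanishes at $M_1=M_2=M$. Its partial derivative in $M_1$ at that point is
$$e'(M)(m_0(\beta)-M)-e(M)+\frac{c_0+c_1m_0(\beta)}{M}=\frac{(m_0(\beta)-M)(c_1M-c_0)}{M^2},$$
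which is nonzero for some $M\in(m_1(\beta),m_0(\beta))$. Taking $M_2=M$ and $M_1$ close to $M$ on the appropriate side gives $\Gamma'(0)>0$. Fix a small $\varepsilon>0$ with $\Gamma(\varepsilon)>0$, and let $\pi$ be the resulting probability that $q=1$.

Now use this scheme with probability $\frac12$. Otherwise, draw $q=1$ with probability $1-\pi$ and announce $q$ to both players with two new messages, after which $\theta=\beta$. The combined policy is fair, and its unique equilibrium has
\[\E[x_i]/V_i=\E[m_q(\theta)]=m_{1/2}(\beta)+\frac{\Gamma(\varepsilon)}{2(2+\varepsilon)}>m_{1/2}(\beta).\qedhere\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:eq}]
The functions $z_0'$ and $z_1'$ are continuous and strictly decreasing, agree at $1$, and tend to $0$ at infinity. In any solution, $\theta_0$ and $\theta_1$ therefore lie on the same side of $1$, and so both exceed $1$. As the common value $z_0'(\theta_0)=z_1'(\theta_1)$ falls from $z_0'(1)$ to $0$, the sum $\theta_0+\theta_1$ rises continuously and strictly from $2$ to $\infty$. Hence the solution exists and is unique. Since $z_1'<z_0'$ on $(1,\infty)$, we have $\theta_1<\theta_0$.

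At the stated efforts, $V_1z_q'(\theta_q)/x_2=1$ for each $q$, and $V_2\E[\theta_qz_q'(\theta_q)]/x_2=1$. These are the first-order conditions of the two players.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:key}]
Suppose that $x_1=x_2=0$ with positive probability. One player then receives the prize with conditional probability at most $\frac12$ on this event. By adding a small $t>0$ to his effort after every message, he wins for sure on the event and does no worse elsewhere, at cost $t$. This is profitable, so $\theta\in[0,\infty]$ is almost surely well defined.

Concavity gives $0\le m_q\le z_q\le1$. We may therefore differentiate the expected payoff from the strategy $e^tx_i$ under the expectation. The derivative must vanish at $t=0$, which gives $\E[x_i]=V_i\mu$.

Let $D_i\in[0,\infty]$ be the right derivative, in $x_i$, of the probability that player $i$ receives the prize. It is zero if the opponent's effort is zero. Otherwise
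$$D_1=\frac{v_q(\theta)^2}{\beta x_2},\qquad D_2=\frac{\beta\,u_q(\theta)^2}{x_1}.$$
The strategy $x_i+t$ is not a profitable deviation. By concavity and monotone convergence, letting $t\downarrow0$ gives $V_i\E[D_i]\le1$.

The bound $m_q\le1$ implies $u_q(0)=v_q(\infty)=0$. Hence $v_q^2=\beta D_1x_2$ and $u_q^2=D_2x_1/\beta$ almost surely, including when one effort is zero. In particular, $u_q$ and $v_q$ are almost surely finite with product $m_q$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
(\E[v_q])^2\le\beta\,\E[D_1]\,\E[x_2]\le\mu,\qquad(\E[u_q])^2\le\E[D_2]\,\E[x_1]/\beta\le\mu.
\end{equation}
Expanding the product in \eqref{eq:key} completes the proof.
\end{proof}

For Theorems \ref{thm:main} and \ref{thm:two} we need two more lemmas, both under Assumptions \ref{a1}--\ref{a3}. Write
$$L_q(\theta)=(u_q(\theta)-a)(v_q(\theta)-b),\qquad S_q(\theta)=-\frac{u_q'(\theta)}{v_q'(\theta)}=\frac\theta\beta\cdot\frac{1+d_q(\theta)}{1-d_q(\theta)}=\frac{\theta-2J_q(\theta)}{\beta}>0.$$

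\begin{lemma}\label{lem:peak}
Let $q\in\{0,1\}$, $a>0$, $b\ge0$ and $t\in(0,\infty)$. If $u_q(t)-a=S_q(t)(v_q(t)-b)>0$, then $L_q$ is strictly increasing on $(0,t)$ and strictly decreasing on $(t,\infty)$.
\end{lemma}

\begin{proof}
The elasticities of $u_q$ and $v_q$ are $(1+d_q)/2$ and $-(1-d_q)/2$. Therefore
$$\frac{2\theta L_q'}{m_q}=(1+d_q)\Big(1-\frac b{v_q}\Big)-(1-d_q)\Big(1-\frac a{u_q}\Big).$$
At $t$, the two products are equal and all four factors are positive. The factors $1\pm d_q$ are positive everywhere. Both factors of the first product are nonincreasing, so it is at most its value at $t$ when $\theta>t$, and at least that value when $\theta<t$. In the second product, the first factor is nondecreasing and the second is strictly increasing. So it is strictly above its value at $t$ when $\theta>t$, and strictly below when $\theta<t$.
\end{proof}

\begin{lemma}\label{lem:ab}
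Let $\theta_0>\theta_1>1$ satisfy $z_0'(\theta_0)=z_1'(\theta_1)$ and \eqref{eq:C}, and put $w=v_0(\theta_0)=v_1(\theta_1)$. Then there are $a$ and $b$ with $0<a<u_1(\theta_1)<u_0(\theta_0)$ and $0\le b<w$ such that $\theta_q$ is the unique maximizer of $L_q$ for each $q\in\{0,1\}$.
\end{lemma}

\begin{proof}
Evaluate $u_q$, $S_q$ and $J_q$ at $\theta_q$, so that $u_q=w\theta_q/\beta$. By \eqref{eq:C},
$$\zeta:=\frac{u_0-u_1}{S_0-S_1}=\frac{w(\theta_0-\theta_1)}{\theta_0-\theta_1+2(J_1-J_0)}\in(0,w].$$
Set $b=w-\zeta$ and $a=u_0-S_0\zeta=u_1-S_1\zeta$. By \eqref{eq:d1}, $a\ge u_1-S_1w=2wJ_1/\beta>0$. For both $q$ we have $u_q-a=S_q(w-b)>0$, so Lemma \ref{lem:peak} applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Apply Lemma \ref{lem:ab} to the solution of \eqref{eq:theta}. Then $w=\sqrt{\mu^*}$, and the average of $u_0(\theta_0)$ and $u_1(\theta_1)$ is $w$. In particular, $w>a$. For any equilibrium of a fair policy, \eqref{eq:key} gives
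$$(\sqrt\mu-a)(\sqrt\mu-b)\le\E[L_q(\theta)]\le\tfrac12L_0(\theta_0)+\tfrac12L_1(\theta_1)=(w-a)(w-b).$$
The function $y\mapsto(y-a)(y-b)$ is strictly increasing for $y\ge w$. Hence $\mu\le\mu^*$, and $\E[x_i]=V_i\mu\le V_i\mu^*$.

If $\mu=\mu^*$, both inequalities in the display are equalities. The second gives $\theta=\theta_q$ almost surely. Then $\E[v_q]=\sqrt\mu$, so the first Cauchy--Schwarz inequality in \eqref{eq:cs} is an equality and $D_1$ is proportional to $x_2$. Since $D_1=w^2/(\beta x_2)$, the effort $x_2$ is constant. Thus $x_2=V_2\mu^*$ and $x_1=\theta_qx_2$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
In Jia's contest,
$$z_0=\frac{\theta^r}{\theta^r+k},\qquad z_1=\frac{k\theta^r}{1+k\theta^r},\qquad m_q=rz_q(1-z_q),\qquad d_q=r(1-2z_q)\quad(q=0,1).$$
In the contest of Vesperoni and Yildizparlak,
$$m_0=\frac{rk\theta^{rk}}{(1+\theta^r)^{k+1}},\qquad d_0=\frac{r(k-\theta^r)}{1+\theta^r}.$$
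In both families $d_0$ is decreasing, takes values in $(-1,1)$, and vanishes at $k^{1/r}$. Since $d_1(\theta)=-d_0(1/\theta)$, Assumptions \ref{a1} and \ref{a3} follow. The ratio $m_0/m_1$ equals $(1+k\theta^r)^2/(\theta^r+k)^2$ in the first family and $\theta^{r(k-1)}$ in the second. It exceeds $1$ for $\theta>1$, which is Assumption \ref{a2}.

(i) The function $m_0(e^t)$ is a continuous log-concave density, so $\theta^*$ exists. We have $\theta_0=2\beta-\theta_1<2\beta-1\le\theta^*$. Hence $d_0(\theta_0)\ge0$, and $J_0(\theta_0)\le0<J_1(\theta_1)$. Also $p_0''(1)=m_1'(1)-m_0'(1)=-2m_0'(1)$, so $p_0''(1)<0$ implies $\theta^*>1$.

(ii) Let $e_q=2z_q(\theta_q)-1$, so that $e_1>0$. By \eqref{eq:theta}, $\theta_q$ is proportional to $m_q(\theta_q)=r(1-e_q^2)/4$. Hence $|e_0|<e_1$, and $J_q(\theta_q)$ is a positive multiple, the same for both $q$, of
$$e_q(1-e_q)\cdot\frac{1+e_q}{1+re_q}.$$
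If $e_0\le0$, then \eqref{eq:C} is immediate. Otherwise, the log-odds of $z_0(\theta_0)$ and $z_1(\theta_1)$ are both positive, and their average is $\frac r2\log(\theta_0\theta_1)\le r\log\beta\le\log3$. The logistic function is concave on $[0,\infty)$, so the two probabilities average at most $\frac34$. That is, $e_0+e_1\le1$, which gives $e_0(1-e_0)\le e_1(1-e_1)$. Since $(1+e)/(1+re)$ is nondecreasing in $e$, condition \eqref{eq:C} follows.

(iii) Here $z_0'=k/(\theta+k)^2$ and $z_1'=k/(1+k\theta)^2$. Solving \eqref{eq:theta},
$$\theta_0+k=1+k\theta_1=\frac{k^2+2\beta k+1}{k+1},\qquad\theta_0-\theta_1=\frac{2(\beta-1)(k-1)}{k+1}.$$
This gives $\mu^*$. Since $J_0(\theta)=(\theta-k)/2$ and $J_1(\theta)=(\theta-1/k)/2$, condition \eqref{eq:C} reads $\theta_0-\theta_1\le k-1/k$, which is the stated bound on $\beta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:two}]
Let $w=\sqrt{m_0(\beta)}=u_0(\beta)=v_0(\beta)$. It suffices to find $a,b\in[0,w)$ such that $L_0$ and $L_1$ are both bounded above by $L_0(\beta)=(w-a)(w-b)$, since \eqref{eq:key} then gives $\mu\le w^2$.

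Suppose first that $d_0(\beta)\ge0$. Put $\theta_0=\beta$, and choose $\theta_1\in(1,\beta)$ with $z_1'(\theta_1)=z_0'(\beta)$. This is possible because $z_1'(1)>z_0'(\beta)>z_1'(\beta)$. Then $J_0(\theta_0)\le0<J_1(\theta_1)$, and Lemma \ref{lem:ab} supplies $a$ and $b$ with $\max L_1=L_1(\theta_1)<L_0(\beta)=\max L_0$.

Suppose next that $d_0(\beta)<0$, so that $S_0(\beta)<1$. Put $b=0$ and $a=w(1-S_0(\beta))$. By Lemma \ref{lem:peak}, $\max L_0=L_0(\beta)>0$. For $\theta\ge1$, we have $u_1\le u_0$ and $v_1\le v_0$, so $L_1(\theta)\le\max\{0,L_0(\theta)\}$. For $\theta<1$,
$$L_1(\theta)=m_1(\theta)-a\sqrt{\beta m_1(\theta)/\theta}\le m_1(\theta)-a\sqrt{\beta m_1(\theta)\,\theta}=L_0(1/\theta).$$

The strict inequality in the theorem holds because $m_1(\beta)>0$. The limits follow from the formula for $\mu^*$ together with $m_0(\beta)=\beta k/(\beta+k)^2$ and $m_1(\beta)=\beta k/(1+\beta k)^2$.
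\end{proof}

\section{Proof for Section \ref{sec:diff}}

\begin{proof}[Proof of Theorem \ref{thm:diff}]
In this proof, let $\delta=V_1-V_2$ and
$$m_q=z_q',\qquad u_q(\theta)=V_2m_q(\theta)+\theta,\qquad v_q(\theta)=V_1m_q(\theta)-\theta.$$
Each $m_q$ is positive, Lipschitz and integrable, and hence bounded. Since $p_0$ is even, $m_0(0)=m_1(0)$. With $\gamma=1-\bar V\max_q\sup|m_q'|>0$, both $u_q'$ and $-v_q'$ lie in $[\gamma,2]$. Constants in $O(\delta)$ depend only on $p$ and $\bar V$.

\emph{Step 1: an inequality for all policies.} Fix an equilibrium. Write $m,u,v$ for the random values of these functions, and put $\mu=\E[m]$, $A=\E[m\mid s_1]$ and $B=\E[m\mid s_2]$. The first-order conditions are $x_1=V_1A$ and $x_2=V_2B$. So $\E[x_i]=V_i\mu$, and
$$u=V_2(m-B)+V_1A,\qquad v=V_1(m-A)+V_2B.$$
Because $\Cov(A,m-A)=\Cov(B,m-B)=0$,
$$\Cov(u,v)=V_1V_2\big(\Cov(m-A,m-B)+\Cov(A,B)\big)=V_1V_2\Var(m-A-B).$$
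Thus, for all real $a$ and $b$,
\begin{equation}\label{eq:cov}
\E[(u-a)(v-b)]=(V_1\mu-a)(V_2\mu-b)+V_1V_2\Var(m-A-B).
\end{equation}

\emph{Step 2: informing only player 1.} For real $w$, let $\theta_q(w)=v_q^{-1}(w)$ and
$$\phi(w)=\tfrac12u_0(\theta_0(w))+\tfrac12u_1(\theta_1(w))-\beta w.$$
This function is continuous and strictly decreasing, and tends to $\infty$ as $w\to-\infty$. It is negative at $w=V_1m_0(0)$, where $\theta_0=\theta_1=0$. Let $w$ be its root and write $\theta_q=\theta_q(w)$, so that $\theta_q>0$. Put $\mu^*=\frac12m_0(\theta_0)+\frac12m_1(\theta_1)$. Since $u_q+v_q=(V_1+V_2)m_q$, the equation $\phi(w)=0$ says that $w=V_2\mu^*$. Hence $x_2=w$ and $x_1=w+\theta_q=V_1m_q(\theta_q)$ is the equilibrium.

The average of $\theta_0$ and $\theta_1$ is $\delta\mu^*$, so both are $O(\delta)$. Recall that $m_1-m_0=p_0'$ and $p_0''(0)<0$. For small $\delta$, we therefore have
$$m_0'(\theta_0)-m_1'(\theta_1)\ge\tfrac12|p_0''(0)|\qquad\text{and}\qquad v_1(\theta_0)<v_0(\theta_0)=v_1(\theta_1).$$
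The latter gives $\theta_0>\theta_1$.

\emph{Step 3: choice of $a$ and $b$.} Evaluate all functions at $\theta_q$ and let $S_q=-u_q'/v_q'$. Then
$$u_0-u_1=\frac{(V_1+V_2)(\theta_0-\theta_1)}{V_1}=(V_1+V_2)(m_0-m_1),\qquad S_0-S_1=\frac{(V_1+V_2)(m_0'-m_1')}{v_0'v_1'}.$$
Both are positive. Since $m_0(0)=m_1(0)$, the difference $m_0-m_1$ is $O(\delta)$. So $\zeta=(u_0-u_1)/(S_0-S_1)$ is positive and $O(\delta)$. Set $b=w-\zeta$ and $a=u_0-S_0\zeta=u_1-S_1\zeta$.

The function $L_q(\theta)=(u_q(\theta)-a)(v_q(\theta)-b)$ is then stationary at $\theta_q$, where both factors are positive and $O(\delta)$. The factors move in opposite directions at rates between $\gamma$ and $2$. Hence both are positive on an interval around $\theta_q$ of length $O(\delta)$, and $L_q\le0$ outside it. On that interval both factors are $O(\delta)$ and $m_q''$ is bounded, so
$$L_q''=2u_q'v_q'+m_q''\big(V_2(v_q-b)+V_1(u_q-a)\big)\le-2\gamma^2+O(\delta)<0$$
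for small $\delta$. Thus $\theta_q$ is the unique maximizer of $L_q$ on $\mathbb R$.

\emph{Step 4: conclusion.} For any fair policy, the left side of \eqref{eq:cov} is at most
$$\tfrac12L_0(\theta_0)+\tfrac12L_1(\theta_1)=(V_1\mu^*-a)(V_2\mu^*-b),$$
and both factors on the right are positive. Hence $\mu\le\mu^*$. Equality requires $V_1A-V_2B=\theta_q$ and $A+B=m_q(\theta_q)+\mu^*$ almost surely. These two equations force $A=m_q(\theta_q)$ and $B=\mu^*$, which are the efforts of Step 2. A public policy has $A=B$, so it cannot attain equality, as $m_0(\theta_0)\ne m_1(\theta_1)$.
\end{proof}

\section{Proofs for Section \ref{sec:disc}}

\begin{proof}[Proof of Theorem \ref{thm:concave}]
Measure efforts and $t_0,t_1$ in units of $V_1$. Put $\varepsilon=1/V_1$ and $h=1/(1+\beta)<\frac12$. The equations become
$$t_0^2-t_1^2=\varepsilon,\qquad t_0^2+t_1^2=h(t_0+t_1).$$
With $\tau=t_0/t_1>1$, they give $t_1=h(1+\tau)/(1+\tau^2)$ and $\varepsilon=t_1^2(\tau^2-1)$. As a function of $\tau$, the last expression vanishes at $1$ with positive derivative, and is bounded away from zero outside any neighborhood of $1$. So for small $\varepsilon$ the solution is unique, and $t_0,t_1\to h$ as $\varepsilon\to0$.

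Let $T=x_1+x_2+\varepsilon$, and let $\rho=(x_2+(1-q)\varepsilon)/T$ be the probability that player 2 receives the prize. The players' marginal payoffs are positive multiples of the bounded functions
$$G_1=\frac\rho T-1,\qquad G_2=\frac{1-\rho}T-\beta.$$
In equilibrium $\E[G_i\mid s_i]\le0$, with equality if $x_i>0$.

\emph{Step 1: the candidate.} Under the stated policy, let $x_2=t_1^2$ and $x_1=t_q-t_0^2$, which is positive for small $\varepsilon$. Then $T=\rho=t_q$. So $G_1=0$ and $\E[G_2]=\E[1/T]-1/h=0$, and this is the equilibrium. The mean of $T$ is $M=(t_0^3+t_1^3)/(t_0^2+t_1^2)$, which exceeds $h$ by Jensen's inequality.

\emph{Step 2: multipliers.} Define
$$\bar t=\frac{t_0+t_1}2,\qquad\kappa=\frac{t_0^2+t_1^2}{2t_0t_1},\qquad\alpha=\bar t(1-2t_0),\qquad\eta=t_0t_1-\kappa t_1^2=\frac{t_1\varepsilon}{2t_0}.$$
As $\varepsilon\to0$, we have $\kappa\to1$, $\alpha\to h(1-2h)>0$ and $\eta\to0$. Let
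$$F=T-M+(x_1-\alpha)G_1+\big(\kappa x_2+\eta\,\mathbf 1\{x_2\ge h^2/2\}\big)G_2.$$
The coefficient of $G_i$ depends only on $x_i$ and is nonpositive at $x_i=0$. So $\E[T]-M\le\E[F]$ in every equilibrium of every policy. It remains to show that, for small $\varepsilon$, $F\le0$ for all $x_1,x_2\ge0$ and $q\in\{0,1\}$.

\emph{Step 3: far from the candidate.} We have $x_1\le(1-\rho)T$ and $\rho T-\varepsilon\le x_2\le\rho T$. Also $G_2\le2/h^2$ when $x_2\ge h^2/2$. Expanding $F$ therefore gives
$$F\le\kappa\beta\varepsilon+\frac{2\eta}{h^2}-M+\alpha+(1+\kappa)\rho(1-\rho)-\rho\Big((\kappa\beta-1)T+\frac\alpha T\Big).$$
Since $\beta-1=(1-2h)/h$, uniformly in $T$ we have
$$(\kappa\beta-1)T+\frac\alpha T\ge(1-o(1))(1-2h)\Big(2+\frac{(T-h)^2}{hT}\Big).$$
Moreover, $-M+\alpha\to-2h^2$. Hence, uniformly in $(x_1,x_2,q)$,
$$F\le o(1)-2(\rho-h)^2-\frac{(1-2h)\,\rho\,(T-h)^2}{2hT}.$$
So for any fixed neighborhood of $(h,h)$ and all small $\varepsilon$, $F<0$ whenever $(\rho,T)$ lies outside it.

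\emph{Step 4: near the candidate.} If $(\rho,T)$ is near $(h,h)$, then $x_2$ is near $h^2$, so the indicator equals one. Put $\xi=x_2-t_1^2$ and $g(T)=T-T^2/h$. Then
$$T^2G_1=t_q^2-T^2+\xi,\qquad T^2(G_1+G_2)=g(T),$$
and the coefficients of $G_1$ and $G_2$ are $t_0t_1+T-\bar t-\xi$ and $t_0t_1+\kappa\xi$. Using $M+t_0t_1/h=t_0+t_1$, we obtain
\begin{align*}
T^2F={}&T(T-t_0)(T-t_1)+(T-\bar t)(t_q^2-T^2)\\
&+\big[T-\bar t+(1+\kappa)(T^2-t_q^2)+\kappa g(T)\big]\xi-(1+\kappa)\xi^2.
\end{align*}
The first line equals $-\bar t(T-t_q)^2$. The choice of $\kappa$ gives $\kappa g(t_q)=\bar t-t_q$, so the bracket vanishes at $T=t_q$. Factoring it,
$$T^2F=-\bar t(T-t_q)^2+\big[1+\kappa-(\kappa\beta-1)(T+t_q)\big](T-t_q)\xi-(1+\kappa)\xi^2.$$
As $\varepsilon\to0$ and $T\to h$, the three coefficients of this quadratic form in $(T-t_q,\xi)$ tend to $-h$, $4h$ and $-2$. The limiting form is negative definite, because $16h^2<8h$. Hence $F\le0$ on a fixed neighborhood of $(h,h)$ for all small $\varepsilon$. With Step 3, this proves the theorem.
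\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:weak}]
Let $\hat\mu=k\beta/(\beta+2k)^2$ and $\sigma=(\beta-2k)/(\beta+2k)$. The hypothesis says that $k\sigma\ge1$.

Suppose that only player 2 is informed. Let $x_1=V_1\hat\mu$, and let $x_2=2V_2\hat\mu$ if $q=0$ and $x_2=0$ if $q=1$. When $q=0$, we have $\theta=\beta/2$ and $m_0(\theta)=2\hat\mu$. So the first-order conditions hold for player 1, and for player 2 when $q=0$. When $q=1$, player 2's marginal benefit at zero is $V_2/(kx_1)=(\beta+2k)^2/(k\beta)^2$. This is below one, because $k\beta>k(\beta-2k)\ge\beta+2k$. Hence this profile is the equilibrium.

Now take any equilibrium of any fair policy, and let $y=1-z_q(\theta)$. Then $m_q=y(1-y)$, $v_0=y\sqrt{\beta/k}$ and $v_1=y\sqrt{\beta k}$. With $\lambda=\sigma\sqrt{k/\beta}>0$,
$$m_0-\lambda v_0=y(1-\sigma-y)\le\frac{(1-\sigma)^2}4,\qquad m_1-\lambda v_1=y(1-k\sigma-y)\le0.$$
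By Lemma \ref{lem:key},
$$\mu-\lambda\sqrt\mu\le\E[m_q-\lambda v_q]\le\frac{(1-\sigma)^2}8=\frac{2k^2}{(\beta+2k)^2}=\hat\mu-\lambda\sqrt{\hat\mu}.$$
The right side is positive, so $\sqrt{\hat\mu}>\lambda$ and the left side is strictly increasing for $\mu\ge\hat\mu$. Hence $\mu\le\hat\mu$. Equality requires $y=0$ whenever $q=1$, which fails in the equilibrium of Lemma \ref{lem:eq}.
\end{proof}

\end{document}
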